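# Dimension-free Big-M constants for the cross-validation subset selection

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the mixed-integer program which selects at most $k$ out of $p$ regressors by minimizing the cross-validation error of a ridge regression. It requires Big-M constants that hold for all subsets at once. The constants of Kreber (2019), like those obtained from Leamer's ellipsoid, are large for every variable, so their Euclidean norm grows like $\sqrt p$.

Under the same assumption and at the same order of cost, we give explicit constants whose norm is bounded independently of $p$. For an explicit geometric sequence $\varepsilon_d$, only $O(k^d)$ of them reach a given relative level $\varepsilon\in(\varepsilon_{d+1},\varepsilon_d]$. In the worst case, no valid constants can improve this order or the thresholds. As a consequence, for a fixed condition number and number of folds, the cross-validation error can be minimized up to any fixed relative error in $O(np^2+p^3)+k^{O(k)}$ operations.

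**Keywords** Best Subset Selection · Cross-Validation · Big-M Constants · Mixed-Integer Quadratic Programming

## 1 Introduction

Let $X\in\mathbb R^{n\times p}$ be a design matrix and $y\in\mathbb R^n$ a response for which only a few regressors matter. Kreber (2019) and, independently, Takano and Miyashiro (2020) select these regressors by minimizing the cross-validation error over all subsets. A selected variable must satisfy its normal equation on every training set, and an excluded variable must have coefficient zero. Expressing these conditions by linear inequalities requires bounds that hold for every admissible subset.

For one training set $(\bar X,\bar y)$ and a diagonal matrix $\Gamma\succeq0$ of ridge parameters, let
$$A=\bar X^{\mathsf T}\bar X+\Gamma,\qquad b=\bar X^{\mathsf T}\bar y .$$
Suppose that the eigenvalues of $A$ lie in $[\tau,\rho]$ with $0<\tau<\rho$. The fit on $S\subseteq[p]$ is the vector $\beta(S)\in\mathbb R^p$ which equals $A_{SS}^{-1}b_S$ on $S$ and vanishes elsewhere. The vector $r(S)=b-A\beta(S)$ vanishes on $S$. We call constants $L_i,M_i^\pm$ *valid* if, whenever $|S|\le k$,
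$$|\beta(S)_i|\le L_i\quad(i\in S),\qquad -M_i^+\le r(S)_i\le M_i^-\quad(i\notin S).$$
We write $f=A^{-1}b$ for the full fit and measure the signal by $R=(f^{\mathsf T}Af)^{1/2}\le\|\bar y\|_2$.

### 1.1 Bounds via ellipsoids

Kreber (2019, Theorems 3.5, 3.7 and 3.8) computes a number $c$ with $\beta(S)^{\mathsf T}A\beta(S)\le c$ for all $|S|\le k$. Using estimates $G_i\ge(A^{-1})_{ii}$ of Robinson and Wathen (1992), he obtains the valid constants
$$L_i=\sqrt{c\,G_i},\qquad M_i^\pm=\sqrt{c\,A_{ii}}\mp b_i. \tag{1}$$
All subset fits also lie on the ellipsoid $(\beta-f/2)^{\mathsf T}A(\beta-f/2)=R^2/4$ (Leamer 1978), which gives the alternative
$$L_i=\tfrac12\Big(|f_i|+R\sqrt{(A^{-1})_{ii}}\Big). \tag{2}$$

Bertsimas et al. (2016) derive a common bound for all coordinates under a coherence condition. The screening rules of Atamtürk and Gómez (2020), the peeling rules of Guyard et al. (2023) and the ellipsoids of Cory-Wright and Gómez (2023) concern subsets which are optimal for the training objective. They do not apply here, since the subset with the best validation error need not be one of those. In a recent extension of the cross-validation model, Mori et al. (2026) work with indicator constraints.

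### 1.2 Shortcomings of the known bounds

The constant $L_i$ is at least $\sqrt{c/\rho}$ in (1) and at least $R/(2\sqrt\rho)$ in (2), for every $i$. Both bounds thus treat each variable as if it could carry a fixed share of the signal. We show that only a number of variables independent of $p$ can do so.

For banded $A$, such an effect is suggested by the decay of inverse matrices (Demko et al. 1984). Bhathena et al. (2026) use decay of this kind for indicator problems on structured graphs. Our matrices may be dense, and the decay comes from the restriction $|S|\le k$. Kelner et al. (2023, Appendix E) also use the condition number and the sparsity as parameters, in a study of packings of sparse vectors. To our knowledge, the question treated here has not been answered before.

### 1.3 Contribution

Let $\kappa=\rho/\tau$ and
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \varepsilon_d=\frac12\Big(\frac1{\sqrt\tau}+\frac1{\sqrt\rho}\Big)q^d\quad(d=0,1,\dots).$$
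We prove the following results.

- We give valid constants which never exceed (1) or (2) and cost $O(p^3)$ operations. They satisfy $\sum_iL_i^2\le C(k,\kappa)R^2/\rho$, whereas (1) has $\sum_iL_i^2\ge pc/\rho$. The constants $M_i^\pm$ improve in the same way (Theorem 3.5).
- For $\varepsilon_{d+1}<\varepsilon\le\varepsilon_d$, only $O(k^d)$ of the new $L_i$ reach $\varepsilon R$. On suitable data, every valid choice has $\Omega(k^d)$ such entries. The single-exponential growth of $C(k,\kappa)$ in $k$ is necessary as well (Theorem 4.2).
- We obtain dimension-free constants for singular $A$, where Kreber's bounds are unavailable, given a lower bound on the sparse eigenvalues (Proposition 3.6).
- For fixed $\kappa$ and a fixed number of folds, all but $k^{O(1)}$ variables can be discarded while the cross-validation error of every admissible subset changes by an arbitrarily small fixed relative amount (Theorem 5.2).

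### 1.4 Structure

Section 2 recalls the program and fixes the assumptions. We derive the constants in Section 3 and prove their worst-case optimality in Section 4. Section 5 applies them to the cross-validation error.

## 2 The Big-M formulation

Partition $[n]$ into folds $T_1,\dots,T_m$ with $m\ge2$. Let $(X^{(l)},y^{(l)})$ consist of the rows in $T_l$, and form $A^{(l)},b^{(l)}$ from the remaining rows. For $1\le k\le p$, the task is to minimize
$$\widehat{\mathrm{PE}}(S)=\frac1m\sum_{l=1}^m\|X^{(l)}\beta^{(l)}(S)-y^{(l)}\|_2^2$$
over $|S|\le k$. Up to a constant in the objective, Kreber's program is
$$
\begin{aligned}
\min\ \ &\frac1m\sum_{l=1}^m\|X^{(l)}\beta^{(l)}-y^{(l)}\|_2^2\\
\text{s.t.}\ \ &|\beta_i^{(l)}|\le L_i^{(l)}z_i&&\forall i,l,\\
&-M_i^{(l),-}(1-z_i)\le(A^{(l)}\beta^{(l)}-b^{(l)})_i\le M_i^{(l),+}(1-z_i)&&\forall i,l,\\
&\mathbf 1^{\mathsf T}z\le k,\quad z\in\{0,1\}^p .
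\end{aligned}\tag{$\mathrm Q_{\mathrm{BigM}}$}
$$
All subsets of size at most $k$ are feasible exactly when the constants of each fold are valid. We therefore fix one fold and omit its index until Section 5.

### 2.1 Data assumptions

Like Kreber, we require that $A$ is positive definite and use bounds $0<\tau<\rho$ on its spectrum. We assume $b\ne0$, since otherwise all fits vanish. With $\alpha=(\sqrt\tau+\sqrt\rho)/2$ and $\sigma=\sqrt{\tau\rho}$ we have
$$\tau=\alpha^2(1-q)^2,\quad \rho=\alpha^2(1+q)^2,\quad \sigma=\alpha^2(1-q^2),\quad \varepsilon_d=\frac{q^d}{\alpha(1-q^2)}.$$
The symmetric matrix $U=((\rho+\tau)I-2A)/(\rho-\tau)$ satisfies $\|U\|_2\le1$ and $A=\alpha^2((1+q^2)I-2qU)$. The symbol $\circ$ denotes the entrywise product.

## 3 Dimension-free bounds for the model constants

Since $\beta(S)$ and $r(S)$ have disjoint supports, all constants follow from entrywise bounds on
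$$w(S)=\beta(S)+r(S)/\sigma .$$
We first write $w(S)$ as the value of a power series. We then bound the entries of this series by weights that do not depend on $S$.

### 3.1 Expansion of the regression coefficients

We combine three classical devices: the dilation of Halmos (1950), the modulus transformation for complementarity problems (see Bai 2010), and the best polynomial approximation of a simple pole on the disc (Al'per 1959). What we need from them is proved directly.

The matrix
$$\Pi=\begin{pmatrix}U&(I-U^2)^{1/2}\\(I-U^2)^{1/2}&-U\end{pmatrix}$$
is symmetric and satisfies $\Pi^2=I$. Let $\tilde f=(f,0)\in\mathbb R^{2p}$ and $g=\alpha(I-q\Pi)\tilde f$. For $S\subseteq[p]$, let $P$ be the coordinate projection of $\mathbb R^{2p}$ onto $S$. Then $Q=\Pi(2P-I)$ is orthogonal. For complex $s$ with $|s|<1$ put
$$\phi(s)=(I-sQ)^{-1}g=\sum_{j\ge0}s^j\phi^j,\qquad \phi^j=Q^jg .$$
For $d\ge0$ define $h^d\in\mathbb R^p$ by
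$$h_i^d=\varepsilon_0\Big((1-q^2)\sum_{j<d}q^j\phi_i^j+q^d\phi_i^d\Big).$$
For fixed $A$ and $S$, this vector is linear in $f$.

**Lemma 3.1** *We have $\|g\|_2=R$ and $w(S)_i=\phi_i(q)/\alpha$ for $i\in[p]$. Moreover,*
$$\|w(S)-h^d\|_2\le\varepsilon_{d+1}R\qquad\text{for all }d\ge0 .$$

*Proof* The matrix $\tilde A=\alpha^2(I-q\Pi)^2=\alpha^2((1+q^2)I-2q\Pi)$ has leading block $A$. Hence $\|g\|_2^2=\tilde f^{\mathsf T}\tilde A\tilde f=R^2$.

Let $\tilde\beta=(\beta(S),0)$, $\tilde r=\tilde A(\tilde f-\tilde\beta)$ and $\tilde w=\tilde\beta+\tilde r/\sigma$. The first $p$ entries of $\tilde r$ and $\tilde w$ are $r(S)$ and $w(S)$. In particular $P\tilde r=0$, so $(2P-I)\tilde w=\tilde\beta-\tilde r/\sigma$. From $(I+q\Pi)\tilde A=\sigma(I-q\Pi)$ we get
$$(I-qQ)\tilde w=(I-q\Pi)\tilde\beta+(I+q\Pi)\tilde r/\sigma=(I-q\Pi)\tilde f=g/\alpha .$$
Thus $\tilde w=\phi(q)/\alpha$.

Since $Q$ is orthogonal, $\|(Q-qI)v\|_2=\|(I-qQ)v\|_2$ for all real $v$. Therefore $V=(Q-qI)(I-qQ)^{-1}$ is orthogonal. It satisfies $(1-q^2)(I-qQ)^{-1}=I+qV$. Multiplying
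$$\phi(q)=\sum_{j<d}q^j\phi^j+q^dQ^d(I-qQ)^{-1}g$$
by $1/\alpha=\varepsilon_0(1-q^2)$ shows that $w(S)-h^d$ consists of the first $p$ entries of $\varepsilon_{d+1}Q^dVg$. This vector has norm $\varepsilon_{d+1}R$. □

### 3.2 Bound on the entries of the expansion

The first $p$ entries of $g$ and $\Pi g$ are
$$x=\alpha(f-qUf),\qquad x'=\alpha(Uf-qf).$$
We define the weights by
$$\omega=\tfrac12\,(2I-U\circ U)^{-1}(x\circ x+x'\circ x'). \tag{3}$$

**Lemma 3.2** *The vector $\omega$ is well defined and nonnegative, and $\sum_i\omega_i\le R^2$. For all $a\in[p]$,*
$$\sum_{j}U_{aj}^2\omega_j+\tfrac12(x_a^2+x_a'^2)\le2\omega_a. \tag{4}$$

*Proof* The matrix $U\circ U$ is nonnegative, and its row and column sums are at most $1$. By the Neumann series, $2I-U\circ U$ has a nonnegative inverse. By (3), equality holds in (4). Summing over $a$ and using $\|x\|_2,\|x'\|_2\le R$ gives $2\sum_i\omega_i\le\sum_i\omega_i+R^2$. □

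The next lemma is the central estimate. Conjugation by diagonal weights is familiar from Combes and Thomas (1973). We apply it inside Cramer's rule, where (4) controls the lengths of the rows.

**Lemma 3.3** *Let $|S|\le k$, $i\in[p]$ and $0<t=|s|<1$. Then*
$$|\phi_i(s)|\le4\,(1-t^2)^{-11k}\sqrt{\omega_i}.$$

*Proof* We use only (4), which is preserved when a constant $\eta>0$ is added to all weights. Letting $\eta\to0$ at the end, we may assume that all weights are positive.

Multiplying $(I-sQ)\phi=g$ by $I-s\Pi$ gives
$$\big((1-s^2)I+2s^2P-2s\Pi P\big)\phi=g-s\Pi g.$$
Row $a\in[p]$ of this system reads
$$(1\pm s^2)\phi_a-2s\sum_{j\in S}U_{aj}\phi_j=x_a-sx_a'=:v_a, \tag{5}$$
with the plus sign if and only if $a\in S$. The rows in $S^+=S\cup\{i\}$ form a square system $B\phi_{S^+}=v_{S^+}$. Put $\delta_a=2U_{aa}\operatorname{Re}s$.

We first bound $|\det B|$ from below. The determinant equals $\det((1+s^2)I-2sU_{SS})$, multiplied by $1-s^2$ if $i\notin S$. Each eigenvalue of $U_{SS}$ can be written as $\operatorname{Re}\mu$ with $|\mu|=1$, and it contributes the factor $(1-s\mu)(1-s\bar\mu)$. For $|\zeta|=t$, the logarithmic series gives
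$$\log|1-\zeta|\ge-\operatorname{Re}\zeta+t+\log(1-t)\ge-\operatorname{Re}\zeta+\log(1-t^2).$$
The eigenvalues sum to $\sum_{a\in S}U_{aa}$, and so
$$|\det B|\ge(1-t^2)^{2k+1}\prod_{a\in S}e^{-\delta_a}. \tag{6}$$

Next, replace column $i$ of $B$ by $t\,v_{S^+}$, multiply each column $j\ne i$ by $\sqrt{\omega_j}$, and divide each row $a$ by $\sqrt{\omega_a}$. By Cramer's rule, the resulting matrix $B'$ satisfies
$$|\det B'|=t\,|\phi_i(s)|\,|\det B|/\sqrt{\omega_i}. \tag{7}$$
Since $|v_a|^2\le2(x_a^2+x_a'^2)$, inequality (4) yields
$$t^2|v_a|^2+4t^2\sum_jU_{aj}^2\omega_j\le8t^2\omega_a .$$
Hence row $i$ of $B'$ has length at most $\sqrt8\,t$. A row $a\ne i$ has squared length at most
$$
\begin{aligned}
|1+s^2-2sU_{aa}|^2-4t^2U_{aa}^2+8t^2&\le1-2\delta_a+2t^2+4t^3+t^4+8t^2\\
&\le e^{-2\delta_a+15t^2}.
\end{aligned}
$$
If $i\in S$, we also use $\sqrt8\,t\le4t\,e^{-\delta_i+7.5t^2}$, which holds because $-\delta_i+7.5t^2\ge-2t+7.5t^2\ge-2/15$. Whether or not $i\in S$, Hadamard's inequality now gives
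$$|\det B'|\le4t\,e^{7.5kt^2}\prod_{a\in S}e^{-\delta_a}.$$
Together with (6) and (7), this shows
$$|\phi_i(s)|\le4\,e^{7.5kt^2}(1-t^2)^{-2k-1}\sqrt{\omega_i}.$$
The claim follows from $e^{t^2}\le(1-t^2)^{-1}$ and $9.5k+1\le11k$. □

Define
$$C_0=2,\qquad C_d=6\,\big(64\max\{q^{-2},k/d\}\big)^{d/2}\quad(d\ge1).$$

**Corollary 3.4** *For $|S|\le k$, $i\in[p]$ and $d\ge0$ we have $|h_i^d|\le\varepsilon_dC_d\sqrt{\omega_i}$.*

*Proof* For $d=0$ we have $h^0=\varepsilon_0x$, and (4) gives $|x_i|\le2\sqrt{\omega_i}$.

For $d\ge1$ choose $t=\min\{q/4,\sqrt{d/(d+22k)}\}$. Then $(1-t^2)^{-11k}\le(1+d/(22k))^{11k}\le e^{d/2}$. By Lemma 3.3 and Cauchy's estimate, $|\phi_i^j|\le4e^{d/2}t^{-j}\sqrt{\omega_i}$ for all $j$. Since $q/t\ge4$,
$$|h_i^d|\le4\varepsilon_0e^{d/2}\sqrt{\omega_i}\sum_{j=0}^d(q/t)^j\le\tfrac{16}3\,\varepsilon_d\,(e/t^2)^{d/2}\sqrt{\omega_i}.$$
Finally, $t^{-2}\le23\max\{q^{-2},k/d\}$ and $23e<64$. □

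### 3.3 Model constants

With the weights (3), let
$$W_i=\min\Big\{\frac{4\sqrt{\omega_i}}{\alpha(1-q^2)^{11k}},\ \min_{0\le d\le k}\big(\varepsilon_{d+1}R+\varepsilon_dC_d\sqrt{\omega_i}\big)\Big\}. \tag{8}$$

**Theorem 3.5** *Let $\hat L_i,\hat M_i^\pm$ be any valid constants, for instance the smallest ones given by (1) and (2). Then*
$$L_i=\min\{\hat L_i,W_i\},\qquad M_i^\pm=\min\{\hat M_i^\pm,\sigma W_i\}$$
*are valid for $(\mathrm Q_{\mathrm{BigM}})$. The vector $W$ can be computed from $A,b,\tau,\rho,k$ in $O(p^3)$ arithmetic operations and square roots. It has the following properties, whatever the value of $p$.*

*i) We have*
$$\sum_{i=1}^pW_i^2\le16\,(1-q^2)^{-22k}\,R^2/\alpha^2 .$$

*ii) For every integer $0\le d\le q^2k$ and every $\varepsilon>\varepsilon_{d+1}$,*
$$|\{i:W_i\ge\varepsilon R\}|\le36\Big(\frac{\varepsilon_d}{\varepsilon-\varepsilon_{d+1}}\Big)^2\Big(\frac{64k}d\Big)^d,$$
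*where the last factor is $1$ for $d=0$.*

*Proof* Let $|S|\le k$. By Lemmas 3.1 and 3.3 with $s=q$, the first term in (8) bounds $|w(S)_i|$. By Lemma 3.1 and Corollary 3.4, so does each of the other terms. Since $w(S)_i=\beta(S)_i$ for $i\in S$ and $w(S)_i=r(S)_i/\sigma$ for $i\notin S$, the constants are valid. The cost is dominated by the two linear systems for $f$ and $\omega$.

Part i) follows from the first term in (8) and Lemma 3.2. For ii), the inequality $W_i\ge\varepsilon R$ implies
$$\omega_i\ge R^2\Big(\frac{\varepsilon-\varepsilon_{d+1}}{\varepsilon_dC_d}\Big)^2 .$$
The weights sum to at most $R^2$, and $C_d^2\le36(64k/d)^d$ for $d\le q^2k$. This gives the stated count. □

Since $\alpha^2\ge\rho/4$, the Euclidean norm of the new vector $L$ is at most
$$\frac{8R}{(1-q^2)^{11k}\sqrt{c\,p}}$$
times that of Kreber's vector (1). Suppose that some admissible subset captures half of the signal, that is, $\beta(S)^{\mathsf T}A\beta(S)\ge R^2/2$. Then $c\ge R^2/2$. For fixed $k$ and $\kappa$, we thus gain a factor of order at least $\sqrt p$ on every such instance.

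We have not optimized the absolute constants. For small $d$, an implementation can also use the following recursion. Set $u^{-1}=|x'|$ and $u^0=|x|$ entrywise, and
$$u_a^j=u_a^{j-2}+2\,\mathrm{max}_{[k]}\{|U_{ai}|\,u_i^{j-1}:i\in[p]\}\qquad(j\ge1),$$
where $\max_{[k]}$ is the sum of the $k$ largest terms. Comparing coefficients in (5) gives $|\phi_a^j|\le u_a^j$ by induction. Inserting this into the definition of $h^d$ and applying Lemma 3.1 yields further valid constants.

### 3.4 Singular Gram matrices

Kreber (2019, Section 2.2) observes that the model only needs the matrices $A_{SS}$ with $|S|\le k$ to be positive definite, but that his bounds fail under this weaker assumption. The determinant argument still applies, provided a bound on the sparse eigenvalues is known.

**Proposition 3.6** *Assume only that $0\preceq A\preceq\rho I$ and $A_{SS}\succeq\tau I$ for all $|S|\le k$. Let $\theta=\rho\sqrt{1+1/k}$ and $\omega'=(\theta^2I-A\circ A)^{-1}(b\circ b)$. Then*
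$$L_i=(\theta/\tau)^k\sqrt{\omega_i'},\qquad M_i^\pm=\theta L_i$$
*are valid, and $\sum_iL_i^2\le e\,k\,\kappa^{2k}\|b\|_2^2/\rho^2$.*

*Proof* The row and column sums of $A\circ A$ are at most $\rho^2$. As in Lemma 3.2, we obtain $\omega'\ge0$ and $\sum_i\omega_i'\le k\|b\|_2^2/\rho^2$. With $(1+1/k)^k\le e$, this proves the last claim.

Replace column $i$ of $A_{S^+S^+}$ by $b_{S^+}$. The determinant of the new matrix is $\beta(S)_i\det A_{SS}$ if $i\in S$, by Cramer's rule. It is $r(S)_i\det A_{SS}$ if $i\notin S$, by the Schur complement formula. Scale rows and columns as in Lemma 3.3, using $\omega'$, which we may again assume to be positive. Every row then has length at most $\theta$, so the unscaled determinant has absolute value at most $\theta^{|S^+|}\sqrt{\omega_i'}$. Validity follows from $\det A_{SS}\ge\tau^{|S|}$ and $\theta\ge\tau$. □

## 4 Worst-case study

We return to the assumption $\tau I\preceq A\preceq\rho I$. Any such $A$ and any $b$ arise from regression data: for $0\preceq\Gamma\prec\tau I$, take $\bar X=(A-\Gamma)^{1/2}$ and $\bar y=\bar X^{-1}b$.

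### 4.1 Construction of the data

We arrange the variables in a tree, so that the choice of $S$ steers the signal to any desired leaf. The steering uses the fact that sign changes turn the constant row of a Hadamard matrix into any other row, as in the algorithm of Bernstein and Vazirani (1997).

**Lemma 4.1** *Let $1\le d<k$. There are $p$, $A$ and $b$ with $\tau I\preceq A\preceq\rho I$ and $R=1$ for which at least $(k/(2d))^d$ indices $i$ admit a set $S$ with $|S|\le k$ and $\beta(S)_i=\varepsilon_d$. The same statement holds with $r(S)_i=\sigma\varepsilon_d$ in place of the last equation.*

*Proof* Let $s$ be the largest power of two with $ds/2\le k-1$. Then $s\ge2$ and $s\ge k/d$. The complete $(s-1)$-ary tree of depth $d$ has $(s-1)^d\ge(k/(2d))^d$ leaves. Give each inner node $s$ coordinates and each leaf one coordinate.

On the coordinates of an inner node $v$, take the normalized rows of the Sylvester–Hadamard matrix of order $s$. Call the constant row $a_v$. Label the other rows $o_u$, one for each child $u$ of $v$. Each $o_u$ has $s/2$ positive entries. For a leaf $u$, let $a_u$ be its unit vector. These vectors form an orthonormal basis.

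Let $\chi=1$ for the first statement and $\chi=-1$ for the second. Define a symmetric matrix $J$ as follows. It annihilates $a_{\rm root}$, and it exchanges $o_u$ and $a_u$ for every other inner node $u$. For a leaf $u$,
$$Jo_u=-\chi q\,o_u+\sqrt{1-q^2}\,a_u,\qquad Ja_u=\sqrt{1-q^2}\,o_u+\chi q\,a_u .$$
The eigenvalues of $J$ are $0$ and $\pm1$. Set
$$A=\sigma(I+qJ)^{-1}(I-qJ),\qquad b=\sqrt\sigma\,a_{\rm root}.$$
Then $A$ is symmetric with eigenvalues $\tau,\sigma,\rho$. Moreover, $f=a_{\rm root}/\sqrt\sigma$ and $R=1$.

Fix a path $v_0,\dots,v_d$ from the root to a leaf with coordinate $i$. Write $a_j=a_{v_j}$, $o_j=o_{v_j}$ for $j\ge1$, and $o_0=0$. Let $S$ consist of the positions of the positive entries of $o_1,\dots,o_d$, together with $i$ if $\chi=1$. Then $|S|\le ds/2+1\le k$.

Let $D$ be diagonal with entries $1$ on $S$ and $-1$ elsewhere. From $(I+qJ)r(S)/\sigma=(I-qJ)(f-\beta(S))$ we obtain $(I-qJD)w(S)=a_0/\sqrt\sigma$, and thus
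$$w(S)=\sigma^{-1/2}\sum_{j\ge0}q^j(JD)^ja_0 .$$
The matrix $D$ exchanges $a_j$ and $o_{j+1}$ for $j<d$, and $Da_d=\chi a_d$. Hence $JDo_{j+1}=o_j$ for $j<d$, so the span of $o_1,\dots,o_d$ is invariant under $JD$. This span is orthogonal to $a_d$. Modulo this span, $JD$ acts by
$$a_j\mapsto a_{j+1}\quad(j\le d-2),\qquad a_{d-1}\mapsto\sqrt{1-q^2}\,a_d,\qquad a_d\mapsto q\,a_d .$$
Consequently,
$$w(S)_i=\sqrt{\frac{1-q^2}\sigma}\,\sum_{j\ge0}q^{d+2j}=\frac{q^d}{\alpha(1-q^2)}=\varepsilon_d .$$
Since $i\in S$ exactly when $\chi=1$, both statements follow. □

### 4.2 Optimality of the constants

The smallest valid coefficient bound is $L_i^*=\max_{|S|\le k}|\beta(S)_i|$. Define
$$N_k(\varepsilon)=\sup\,|\{i:L_i^*\ge\varepsilon R\}|,\qquad \Sigma_k=\sup\,\frac{\alpha^2}{R^2}\sum_i(L_i^*)^2,$$
where the suprema range over all $p$, all $A$ with $\tau I\preceq A\preceq\rho I$ and all $b\ne0$.

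**Theorem 4.2** *For $1\le d\le q^2k$ and $\varepsilon_{d+1}<\varepsilon\le\varepsilon_d$,*
$$\Big(\frac k{2d}\Big)^d\le N_k(\varepsilon)\le36\Big(\frac{\varepsilon_d}{\varepsilon-\varepsilon_{d+1}}\Big)^2\Big(\frac{64k}d\Big)^d .$$
*In particular, $N_k(\varepsilon)=\Theta(k^d)$ as $k\to\infty$ with $\tau,\rho,\varepsilon$ fixed. For $k\ge6/q^2$,*
$$3^{\lfloor q^2k/6\rfloor}\le\Sigma_k\le16\,(1-q^2)^{-22k}.$$
*The same bounds hold with $\max_{|S|\le k}|r(S)_i|/\sigma$ in place of $L_i^*$.*

*Proof* The upper bounds follow from Theorem 3.5, whose estimates do not use $k\le p$. The first lower bound is Lemma 4.1. For the second, apply that lemma with $d=\lfloor q^2k/6\rfloor$. Since $\alpha\varepsilon_d\ge q^d$, we get $\Sigma_k\ge(q^2k/(2d))^d\ge3^d$. □

Thus the exponent of $k$ changes exactly at the levels $\varepsilon_d$. Formula (8) attains the same worst-case order as the constants found by enumerating all subsets.

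Some dependence on $\rho$ is also necessary. If all $p$ columns equal the unit vector $\bar y$ and $\Gamma=I$, then $A\succeq I$ and $R\le1$, but $L_i^*\ge1/2$ for every $i$.

## 5 Reduction of the search space

Variables with small weights can be discarded. To obtain a relative error guarantee, we compute weights for at most $k+1$ right-hand sides. The first lemma concerns a single fold.

**Lemma 5.1** *For each $d\ge0$, one can find in $O(p^3)$ operations a set $K$ with $|K|\le k+k(k+1)C_d^2/q^2$ such that*
$$\|\beta(S)_{S\setminus K}\|_2\le3\sqrt\kappa\,q^{d+1}\|f-\beta(S)\|_2\qquad\text{for all }|S|\le k .$$

*Proof* Let $H$ index $k$ entries of $f$ of largest absolute value. Let $F$ be the span of $f$ and the unit vectors indexed by $H$, and choose an orthonormal basis $(f^\nu)$ of $F$. Let $\Omega$ be the sum of the weight vectors (3) for the right-hand sides $Af^\nu$. By Lemma 3.2, $\sum_i\Omega_i\le(k+1)\rho$. Hence
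$$K=H\cup\{i:\Omega_i>\rho q^2/(kC_d^2)\}$$
has the stated size. All the linear systems have the same matrix, which gives the running time.

Given $S$, obtain $f'\in F$ from $f$ by setting the entries in $H\cap S$ to zero. By the choice of $H$,
$$\|f'\|_2^2=\|f_{H\setminus S}\|_2^2+\|f_{[p]\setminus H}\|_2^2\le2\|f_{[p]\setminus S}\|_2^2\le2\|f-\beta(S)\|_2^2 .$$
Let $\beta'$ and $h'$ be the vectors $\beta(S)$ and $h^d$ for the right-hand side $Af'$. Since $f-f'$ is supported in $H\cap S$, we have $\beta(S)=f-f'+\beta'$. So $\beta(S)$ and $\beta'$ agree outside $K$.

For $i\notin K$, linearity, Corollary 3.4 and the Cauchy–Schwarz inequality give
$$|h_i'|\le\varepsilon_dC_d\sqrt{\Omega_i}\,\|f'\|_2\le\varepsilon_{d+1}\sqrt{\rho/k}\,\|f'\|_2 .$$
By Lemma 3.1 and $|S|\le k$, it follows that $\|\beta'_{S\setminus K}\|_2\le2\varepsilon_{d+1}\sqrt\rho\,\|f'\|_2$. We conclude with $\varepsilon_0\sqrt\rho\le\sqrt\kappa$ and $2\sqrt2<3$. □

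**Theorem 5.2** *Let $\tau I\preceq A^{(l)}\preceq\rho I$ for all $l\in[m]$, let $0<\delta<1$, and let $d\ge0$ be the least integer with $6\sqrt m\,\kappa^2q^{d+1}\le\delta$. In $O(np^2+mp^3)$ operations one can find a set $K$ with $|K|\le m\big(k+k(k+1)C_d^2/q^2\big)$ such that*
$$(1-\delta)^2\,\widehat{\mathrm{PE}}(S)\le\widehat{\mathrm{PE}}(S\cap K)\le(1+\delta)^2\,\widehat{\mathrm{PE}}(S)\qquad\text{for all }|S|\le k .$$
*For fixed $m$, $\kappa$ and $\delta$, we have $|K|=O(k^{d+2})$, and a subset within a factor $(1+\delta)^2$ of the optimum can be found in $O(np^2+p^3)+k^{O(k)}$ operations.*

*Proof* Let $K$ be the union of the sets from Lemma 5.1 over all folds, and fix $S$. Let $\xi^{(l)}\in\mathbb R^n$ equal $y-X\beta^{(l)}(S)$ on $T_l$ and zero elsewhere. Put $E^2=\sum_l\|\xi^{(l)}\|_2^2=m\,\widehat{\mathrm{PE}}(S)$.

We first bound the training residuals by the standard leave-out identity. The matrix $Z=X_S(X_S^{\mathsf T}X_S+\Gamma_{SS})^{-1}X_S^{\mathsf T}$ satisfies $0\preceq Z\preceq I$. The normal equations of fold $l$ give $X\beta^{(l)}(S)=Z(y-\xi^{(l)})$, that is,
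$$y-X\beta^{(l)}(S)=(y-Zy)+Z\xi^{(l)} .$$
Therefore $y-Zy$ agrees with $(I-Z)\xi^{(l)}$ on $T_l$. This shows $\|y-Zy\|_2\le E$, and then $\|y-X\beta^{(l)}(S)\|_2\le2E$.

Now fix a fold $l$ and omit its index on the training quantities. For $i\notin S$ we have $r(S)_i=\bar X_i^{\mathsf T}(\bar y-\bar X\beta(S))$. Thus $\|r(S)\|_2\le2\sqrt\rho\,E$ and
$$\|f-\beta(S)\|_2=\|A^{-1}r(S)\|_2\le2\sqrt\rho\,E/\tau .$$
The vector $\beta(S\cap K)$ is the $A$-orthogonal projection of $\beta(S)$ onto the vectors supported in $S\cap K$. By Lemma 5.1,
$$\|\beta(S)-\beta(S\cap K)\|_2\le\sqrt\kappa\,\|\beta(S)_{S\setminus K}\|_2\le6\kappa\,q^{d+1}\sqrt\rho\,E/\tau .$$
The rows of $X^{(l)}$ belong to the training set of another fold, so $\|X^{(l)}\|_2\le\sqrt\rho$. Passing from $S$ to $S\cap K$ therefore changes $\xi^{(l)}$ by at most $6\kappa^2q^{d+1}E$ in norm. By the triangle inequality, $E$ changes by at most $6\sqrt m\,\kappa^2q^{d+1}E\le\delta E$, which proves the two inequalities.

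For fixed $m,\kappa,\delta$, the integer $d$ is constant and $C_d^2=O(k^d)$. The set $K$ has at most $(|K|+1)^k$ subsets of size at most $k$. Each is evaluated in $O(mk^3)$ operations from the Gram matrices of the folds. □

## 6 Conclusion

We replaced the ellipsoidal Big-M constants of the cross-validation subset selection by constants that need only one further linear system. Their Euclidean norm is bounded independently of the number of variables. The number of large constants has the best possible worst-case order, with exactly determined thresholds. The same weights yield an approximation scheme for the cross-validation error.

The gain is largest when $p$ is large compared with $k$ and the condition number is moderate. The optimality statements concern the worst case and do not assert that (8) is smallest on each instance. We have not measured the effect on solver running times.
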